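# The Price of Limited Memory under Adversarial Perturbations on State Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in a state-adversarial Markov decision process (SA-MDP) acts on observations that an adversary has moved by up to $\epsilon$. Recurrent agents resist such attacks better in experiments, and we ask how much memory they need. Consider a known deterministic environment with discount $\gamma\ge1/2$ and distances measured in a bisimulation metric. Suppose $n$ balls of radius $\epsilon$ cover its states. We construct one policy with $k$ memory states that competes with every unattacked policy, from every initial state and against every history-dependent adversary. It pays $O(\epsilon\, n^{1/k}\log^2(4n))$ once at the start and once per discounted action change of the competitor, with no further dependence on the horizon. In the worst case over environments and initial states, this price must be $\Omega(\epsilon\, n^{1/k})$, even with randomization.

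The upper bound extends to stochastic environments whose next state can be predicted with high probability. For controlled diffusions with bounded Lipschitz data on a compact invariant set of dimension $d$, we show that $d+1$ memory states come within $O(\epsilon^\alpha)$ of the unattacked optimum, for some $\alpha>0$ and uniformly in the control frequency. On some such systems, $d$ states lose a constant for every $\epsilon>0$ once the frequency is high enough.

## 1 Introduction

Zhang et al. [1] introduced the SA-MDP to study reinforcement learning (RL) agents whose observations are corrupted in the worst possible way. They showed that a stationary policy that is best at all states need not exist. They bounded the damage of an attack by the policy's sensitivity in total variation, times a factor of order $(1-\gamma)^{-2}$. They left history-dependent policies and certificates on cumulative reward to later work. Recurrent agents have since been found to be more robust [2], and history provably changes the value of the game [3]. To our knowledge, no earlier result says how much robustness a given amount of memory buys.

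Consider a vehicle that may pass an obstacle on either side. Near the center line, either choice costs almost nothing. An adversary who keeps reversing the choice, however, holds the vehicle on that line, and the small errors add up. One bit that records the chosen side stops this attack. In a general environment many options are nearly tied, the tied options vary from place to place, and the agent does not know exactly where it is. It is then unclear whether a small memory can sustain a commitment. Our results are as follows.

- We turn a Lipschitz solution of a one-step Bellman inequality with switching costs into a $k$-state policy with a certified cumulative reward (Theorem 1). The environment must have an approximately predictable next state. The adversary may use the whole history.
- For deterministic environments with $\gamma\ge1/2$, we determine the worst-case price of having only $k$ memory states. It is $\epsilon\,n^{1/k}$ up to a factor $O(\log^2(4n))$, where $\epsilon$ and the covering number $n$ refer to a bisimulation metric (Theorems 2 and 4). Thus $O(\log\log n)$ bits bring the worst-case price within logarithmic factors of that of unlimited memory.
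- For Lipschitz controlled diffusions on a compact invariant $d$-dimensional set, $d+1$ states give near-optimal reward under small attacks at all states and all control frequencies. In general $d$ states do not (Theorem 3). Stacking a fixed number of frames can fail already when $d=1$ (Theorem 5).

## 2 Related Work

**Robustness to Perturbed Observations in RL.** Li et al. [4] obtain an optimal robust policy under a consistency assumption on optimal actions. Policy smoothing [5] certifies reward under a budget on the whole perturbation sequence, whereas our adversary has a fresh budget at every step. Optimal defense against observation attacks is NP-hard [6]. Kaplowitz et al. [3] show that even history-dependent policies need not be exactly optimal at all states, and they compute approximate equilibria for a given initial distribution. These works give no trade-off between memory size and loss.

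**Hysteresis and Hybrid Control.** It is classical that measurement noise can trap a discontinuous feedback, and that memory can repair it [7, 8]. Montgomery and Sanfelice [9] stabilize a point of any compact connected manifold with one bit, when the vector fields can be chosen freely. Bressan and Priuli [10] construct nearly optimal patchy feedbacks for deterministic systems. Our rule of switching only when another option is better by a margin comes from hysteresis and synergistic control [11, 12], and resembles the interruption of options [13]. Barles and Jakobsen [14] approximate control problems by problems with switching costs. Our contribution is to run this rule without storing the current option, and to bound the resulting cost from both sides.

**Low-Diameter Decompositions.** Linial and Saks [15] found an $n^{1/k}$ trade-off for graph decompositions, with topological lower bounds. Such a decomposition does not by itself give our result, since an adversary could collect a loss at every crossing between clusters. We borrow two tools from graph algorithms: the exponential shifts of Miller, Peng, Vladu and Xu [16], and the longest-path coloring of Gallai and Roy [17].

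## 3 Methodology

### 3.1 SA-MDPs with Finite Memory

**Notations.** An SA-MDP is a tuple $(\mathcal S,\mathcal A,B,R,p,\gamma)$ with Borel state and action spaces, bounded reward $R(s,a)$ and $0<\gamma<1$. At time $t$, the adversary sees the entire history, including $s_t$ and the agent's memory, and shows $o_t\in B(s_t)\subseteq\mathcal S$. The agent plays $a_t$, and $s_{t+1}\sim p(\cdot|s_t,a_t)$. All maps are measurable. We fix a measurable, separable pseudometric $\rho$ on $\mathcal S$. An *$\eta$-net* is a subset of $\mathcal S$ that has a point within $\eta$ of every state.

A *$k$-state policy* has a memory $m_t\in\{1,\dots,k\}$ with $m_0=1$, and draws $(a_t,m_{t+1})\sim\pi(\cdot|m_t,o_t)$. The stationary policies of [1] are the case $k=1$. The adversarial value is
$$\tilde V_\pi(s)=\inf_{\text{adversaries}}\mathbb E\Big[\sum_{t\ge0}\gamma^tR(s_t,a_t)\,\Big|\,s_0=s\Big].$$

**Assumption 1 (Resolution $\Delta$).** For some $\Delta>0$ and $\delta\ge0$:

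1. $\mathcal S$ has a $\Delta$-net $Z$ with at most $n$ points.
2. $\rho(s,o)\le\Delta$ whenever $o\in B(s)$.
3. A predictor $f:\mathcal S\times\mathcal A\to\mathcal S$ satisfies $\Pr_{s'\sim p(\cdot|s,a)}[\rho(s',f(o,a))>\Delta]\le\delta$ for all $s$, $a$ and $o\in B(s)$.

Our policy chooses among stationary policies $(\pi_i)_{i\in I}$, which we call *options*. The main example has one option per action, which always plays that action.

**Definition 1 (Certificate).** A *$\kappa$-certificate* is a bounded function $Q:\mathcal S\times I\to\mathbb R$, 1-Lipschitz in $s$, with the following property. Writing $V(s)=\sup_iQ(s,i)$, for all $s$, $i$ and $o\in B(s)$,
$$Q(s,i)\le\mathbb E_{a\sim\pi_i(\cdot|o),\;s'\sim p(\cdot|s,a)}\Big[R(s,a)+\gamma\max\{Q(s',i),\,V(s')-\kappa\}\Big].\tag{1}$$

Inequality (1) describes an agent who sees the true state when choosing options, but pays $\kappa$ for each change. We show that an attacked agent with little memory does about as well.

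**Theorem 1 (Certified reward with $k$ memory states).** *Under Assumption 1, let $k\ge1$, $N=\min\{n,|I|\}$ and*
$$\kappa=40\,k\,\Delta\,(4n)^{1/k}\ln(4N).\tag{2}$$
*For every $\kappa$-certificate there is a $k$-state policy $\pi$ such that*
$$\tilde V_\pi(s)\ge V(s)-\kappa-\frac{8\Delta\delta}{1-\gamma}\qquad\text{for all }s\in\mathcal S.$$
*The policy is deterministic if the options are. If $k\ge N$, the same holds with $\kappa=9\Delta$.*

The proof, in Appendix A, has three steps. We add a constant to each option's value so that at most $k$ options are nearly tied anywhere. We then give these options local names in $\{1,\dots,k\}$ that can be decoded from a perturbed observation. Finally, hysteresis ensures that after an accurate prediction, every switch raises the shifted value at the *true* state. The adversary therefore cannot profit by forcing many switches. The case $k\ge N$ is ordinary hysteresis.

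Theorem 1 gives an approximate remedy for the nonexistence result of [1]. In a finite SA-MDP satisfying Assumption 1 with $\delta=0$, take any family of stationary policies whose adversarial values are 1-Lipschitz. By [1, Theorem 2], each value satisfies
$$\tilde V_{\pi_i}(s)=\min_{o\in B(s)}\mathbb E_{a\sim\pi_i(\cdot|o),\,s'}\big[R(s,a)+\gamma\tilde V_{\pi_i}(s')\big].$$
So $Q(s,i)=\tilde V_{\pi_i}(s)$ is a certificate, and one $k$-state policy is within $\kappa$ of every member of the family at every state.

### 3.2 Competing with Unattacked Policies: A Case Study on Deterministic Environments

Certificates always exist when $\rho$ reflects the rewards and dynamics.

**Definition 2 (Compatible metric).** We call $\rho$ *compatible* if $s\mapsto R(s,a)+\gamma\,\mathbb E_{s'\sim p(\cdot|s,a)}\varphi(s')$ is 1-Lipschitz for every action $a$ and every bounded 1-Lipschitz $\varphi$.

In a finite MDP, the smallest compatible pseudometric is the bisimulation metric [18], with weight 1 on rewards and $\gamma$ on transitions.

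Let $\beta$ be any history-dependent policy that sees the true states. Write $V_\beta$ for its unattacked value, and define its discounted number of action changes by
$$\mathrm{Sw}_\beta(s)=\mathbb E_\beta\Big[\sum_{t\ge1}\gamma^t\mathbf 1\{a_t\ne a_{t-1}\}\,\Big|\,s_0=s\Big].$$

**Theorem 2 (Upper bound).** *Suppose $\rho$ is compatible and Assumption 1 holds. Let $\kappa$ be as in Theorem 1, with $I=\mathcal A$. There is a deterministic $k$-state policy $\pi$ such that, for all $s$ and all $\beta$,*
$$\tilde V_\pi(s)\ge V_\beta(s)-\kappa\big(1+\mathrm{Sw}_\beta(s)\big)-\frac{8\Delta\delta}{1-\gamma}.\tag{3}$$
*In particular, suppose that $\rho$ is compatible, transitions are deterministic, perturbations have $\rho$-size at most $\epsilon$, and there is an $\epsilon$-net of at most $n$ points. Then (3) holds with $\Delta=\epsilon/\gamma$ and $\delta=0$.*

The standard bound for acting greedily on perturbed observations is $2\epsilon/(1-\gamma)$, which charges every time step. Bound (3) with $\delta=0$ charges only the start and the competitor's action changes. Its certificate comes from an ordinary MDP with switching costs, so no game has to be solved.

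### 3.3 High-Frequency Control: A Case Study on Controlled Diffusions

Consider $dX=F(X,a)\,du+\Sigma(X,a)\,d\mathsf W$ in a Euclidean space, where $\mathsf W$ is a Brownian motion. The reward rate is $r(x,a)$ and the discount rate is $\lambda>0$. The noise may be degenerate or absent.

**Assumption 2 (Lipschitz system of dimension $d$).** The set $\mathcal A$ is a compact subset of a Euclidean space. The functions $F,\Sigma,r$ are bounded, continuous, and Lipschitz in $x$ uniformly in $a$. The set $\mathcal S$ is compact and invariant under every constant action. For an integer $d\ge1$ and a constant $D$, it has Euclidean $\eta$-nets of size at most $D\eta^{-d}$ for all $0<\eta\le1$.

Holding each action for time $h$ gives an MDP with $\gamma=e^{-\lambda h}$ and $R(s,a)=\mathbb E\int_0^he^{-\lambda u}r(X_u,a)\,du$. Let $V_h^*$ be its unattacked optimal value, and let $B(s)=\{o\in\mathcal S:|o-s|\le\epsilon\}$.

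**Theorem 3 (Memory threshold).**

*(a) For every system satisfying Assumption 2 there are $C,\alpha>0$ with the following property. For each $h,\epsilon\in(0,1]$, some deterministic $(d+1)$-state policy has $\tilde V_\pi(s)\ge V_h^*(s)-C\epsilon^\alpha$ at all $s\in\mathcal S$.*

*(b) For every $d\ge1$, some noiseless system satisfying Assumption 2 has the following property. For each $\epsilon>0$ and all sufficiently small $h$, every randomized $d$-state policy has $\tilde V_\pi(s)\le V_h^*(s)-1/20$ at some $s$.*

Part (a) needs no compatibility assumption and has no switching term. Its constants are independent of $h$, although $1/(1-\gamma)$ diverges as $h\to0$. The proof is in Appendix C.

### 3.4 The Balancing Attack

Our lower bounds use one attack. Each memory state has a surface in the state space on which its expected motion vanishes. The Borsuk–Ulam theorem forces $k$ such surfaces to meet. Near the meeting point, the adversary shows independent samples from one fixed distribution, which cancels the expected motion in every memory state at once. This adversary is stochastic, stationary and Markovian, and it never reads the memory.

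**Theorem 4 (Lower bound).** *For all $k,n\ge1$ there is a deterministic SA-MDP with $\gamma\ge1/2$, at most $2k$ actions, a compatible metric, perturbations of size at most some $\epsilon>0$, and an $\epsilon$-net of at most $n$ points, with the following property. For every randomized $k$-state policy $\pi$, there are a state $s$ and a constant-action policy $\beta$ with*
$$\tilde V_\pi(s)\le V_\beta(s)-\epsilon\,n^{1/k}/700 .$$

Let $P_k(n)$ be the infimum of the values of $\kappa/\epsilon$ for which $k$-state policies can guarantee (3), with $\delta=0$, in all the deterministic environments of Theorem 2 with $\gamma\ge1/2$. Constant policies have $\mathrm{Sw}_\beta=0$. Applying Theorem 2 with $\min\{k,\lceil\ln4n\rceil\}$ states, we get, for an absolute constant $C$ and all $k,n\ge1$,
$$\frac{n^{1/k}}{700}\ \le\ P_k(n)\ \le\ C\,n^{1/k}\ln^2(4n).$$

## 4 Evaluation on a Toy Environment

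We evaluate the attack and the defense analytically. Let
$$\mathcal X=\{x=(y,\theta)\in\mathbb R^k\times\mathbb R:\ \|y\|_\infty=1,\ |\theta|\le3\},\qquad \|x\|=\|y\|_\infty+|\theta|.$$
The state space is $\mathcal X$ with $x$ and $-x$ identified, and $\rho(x,x')=\min\{\|x-x'\|,\|x+x'\|\}$. The actions are $\pm e_1,\dots,\pm e_k\in\mathbb R^k$. The coordinate $y$ never moves, and
$$\dot\theta=v(x,a):=\tfrac14\min\{1,\,3-|\theta|\}\,\big(\theta+\langle y,a\rangle\big).$$
Since $v$ is odd in $x$, the flow respects the identification. The reward rate is $|\theta|$ and $\lambda=2$. Actions are held for time $h$, and $B(s)$ is the closed $\rho$-ball of radius $\epsilon$. Call this environment $M_k$.

For $k=1$ the state space is an interval, and the task is to move away from its center. For $k=2$ it is a Möbius band.

**Theorem 5.** *In $M_k$, let $0<\epsilon\le1/50$. Let $\pi$ be either*

- *a randomized $k$-state policy, with $h\le\epsilon^2/10^4$; or*
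- *a stationary randomized policy whose only input is the last $W$ observations, with $Wh\le\epsilon^2/10^4$.*

*Then $\tilde V_\pi(s)\le V_\beta(s)-1/20$ for some state $s$ and some constant-action policy $\beta$.*

Under these conditions, Theorems 2 and 5 give the following losses against the best constant action, at the worst initial state.

| Policy class on $M_k$ | Loss |
|---|---|
| $k$ memory states | at least $1/20$ |
| $W$ stacked observations | at least $1/20$ |
| $k+1$ memory states | $O_k(\epsilon^{1/(k+1)})$ is achievable |
| $2k$ memory states | $9\epsilon/\gamma$ is achievable |

**Limitations.** Our constructions use a model of the environment. In unstable systems, a compatible metric can greatly exceed the sensor's metric and can itself grow with the horizon. The lower bounds concern the worst initial state, as in the optimality criterion of [1]. They use a state space chosen for each $k$, so a particular space, such as a cube, may allow better bounds. We have not optimized $\alpha$ or closed the logarithmic gap.

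## Broader Impact

The results suggest penalizing action changes, and keeping a small persistent memory, when an agent acts at high frequency on unreliable sensors. We have not tested this with learned models. The certified reward is valid only to the extent that Assumption 1 and inequality (1) hold for the deployed system.

# Appendix

- Appendix A gives the policy and proves Theorems 1 and 2.
- Appendix B analyzes the attack and proves Theorems 5 and 4.
- Appendix C proves Theorem 3.

## A Proofs for Finite-Memory Policies

The first lemma is the exponential-shift argument of [16].

**Lemma 1.** *Given at most $n$ vectors in $\mathbb R^{N'}$ and $w>0$, there is $c\in[0,\ w(4n)^{1/k}\ln(4N')]^{N'}$ such that, for each given vector $u$, at most $k$ entries of $u+c$ lie within $w$ of its largest entry. If $N'\le k$, one can take $c=0$.*

*Proof.* Assume $N'>k$. Draw the $c_i$ independently from the exponential distribution with mean $\bar w=w(4n)^{1/k}$. Fix $u$ and put $Y_i=u_i+c_i$. These values are almost surely distinct.

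Condition on the set $J$ of indices of the $k$ largest entries, and on the values of all other entries. Let $t$ be the largest of those other values. The conditioning says only that $Y_i>t$ for $i\in J$. These $Y_i$ are therefore independent, and each is distributed as $\max\{t,u_i\}$ plus an exponential of mean $\bar w$.

If $k+1$ entries lie within $w$ of the maximum, then $Y_i\le t+w$ for all $i\in J$. This has probability at most $(w/\bar w)^k=1/(4n)$. Also, $\Pr[\max_ic_i>\bar w\ln(4N')]\le1/4$. By a union bound, $c$ works with probability at least $1/2$. ∎

Write $\lfloor s\rceil$ for a nearest point of $Z$ to $s$, with ties broken in a fixed order.

**Algorithm 1 (Hysteresis with local names).**

*Before deployment:*

1. For each $z\in Z$, choose an index $i$ with $Q(z,i)\ge V(z)-\Delta$. Let $I_0$ be the set of chosen indices, and order it linearly. Then $|I_0|\le N$.
2. Apply Lemma 1 to the vectors $(Q(z,i))_{i\in I_0}$, $z\in Z$, with $w=32k\Delta$. For $i\in I_0$, define the *score* $q(s,i)=Q(s,i)+c_i$ and the *gap* $g(s,i)=\max_{j\in I_0}q(s,j)-q(s,i)$.
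3. Form a directed graph whose vertices are the pairs $(z,i)\in Z\times I_0$ with $g(z,i)\le16\Delta$. Draw an edge $(z,i)\to(z',j)$ when $\rho(z,z')\le8\Delta$ and $j<i$. The *name* of a vertex is the largest number of vertices on a directed path starting there.

*At time $t$, with memory $m_t$ and observation $o_t$:*

4. Put $z_t=\lfloor o_t\rceil$. Look for a vertex $(z,j)$ with name $m_t$ and $\rho(z,z_t)\le4\Delta$. If one exists and $g(z_t,j)\le4\Delta$, set $i_t=j$. Otherwise, let $i_t$ be the first index with zero gap at $z_t$.
5. Play $a_t\sim\pi_{i_t}(\cdot|o_t)$ and put $\hat z_t=\lfloor f(o_t,a_t)\rceil$. If $(\hat z_t,i_t)$ is a vertex, let $m_{t+1}$ be its name. Otherwise, set $m_{t+1}=1$.

Scores are 1-Lipschitz in the state, and gaps are 2-Lipschitz. At every time,
$$\rho(s_t,z_t)\le2\Delta,\qquad g(z_t,i_t)\le4\Delta.\tag{4}$$

**Lemma 2.** *All names lie in $\{1,\dots,k\}$. All vertices that can be found in step 4 have the same index $j$.*

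*Proof.* Suppose a path with $k+1$ vertices starts at $(z,i)$. Its indices are distinct, and its net points lie within $8k\Delta$ of $z$. Each of its indices therefore has gap at most $16\Delta+16k\Delta\le w$ at $z$. This contradicts the choice of $c$.

Next, take two vertices with different indices whose net points are within $4\Delta$ of $z_t$. They are joined by an edge. Names strictly decrease along edges, so their names differ. ∎

Thus Algorithm 1 defines a $k$-state policy. Let $E_t$ be the event that $\rho(s_{t+1},f(o_t,a_t))>\Delta$.

**Lemma 3.** *Outside $E_t$, we have $q(s_{t+1},i_{t+1})\ge q(s_{t+1},i_t)$, whichever observation the adversary shows.*

*Proof.* Outside $E_t$ we have $\rho(\hat z_t,s_{t+1})\le2\Delta$, and hence $\rho(\hat z_t,z_{t+1})\le4\Delta$. We claim that either $i_{t+1}=i_t$ or
$$q(z_{t+1},i_{t+1})-q(z_{t+1},i_t)>4\Delta.\tag{5}$$

If $(\hat z_t,i_t)$ is a vertex, step 4 finds $j=i_t$ by Lemma 2. It keeps this index unless its gap exceeds $4\Delta$. In that case it selects an index of gap zero, so (5) holds.

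If $(\hat z_t,i_t)$ is not a vertex, then $g(\hat z_t,i_t)>16\Delta$, so $g(z_{t+1},i_t)>8\Delta$. Now (5) follows from (4).

Finally, replacing $z_{t+1}$ by $s_{t+1}$ changes the left side of (5) by at most $4\Delta$. ∎

**Proof of Theorem 1.** Let $\bar c=\max_ic_i$. Lemma 1 and (2) give $\kappa\ge\bar c+9\Delta$, because $8\ln4>9$. If $k\ge N$, we take $c=0$, and the same inequality holds for $\kappa=9\Delta$.

Fix an adversary and put $\Phi_t=q(s_t,i_t)$. By (4), step 1 and $c\ge0$,
$$\Phi_t\ge\max_{j\in I_0}q(z_t,j)-6\Delta\ge V(z_t)-7\Delta\ge V(s_t)-9\Delta.\tag{6}$$
In particular, $\Phi_{t+1}\ge V(s_{t+1})-\kappa+c_{i_t}$.

By (4) we also always have $g(s_{t+1},i_{t+1})\le8\Delta$. Together with Lemma 3, this gives $\Phi_{t+1}\ge q(s_{t+1},i_t)-8\Delta\mathbf 1_{E_t}$. Combining the two bounds,
$$\Phi_{t+1}\ge\max\{Q(s_{t+1},i_t),\,V(s_{t+1})-\kappa\}+c_{i_t}-8\Delta\mathbf 1_{E_t}.$$

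Let $\mathbb E_t$ condition on the history through the choice of $i_t$. Assumption 1 gives $\mathbb E_t\mathbf 1_{E_t}\le\delta$. Applying (1) with $o=o_t$ yields
$$\Phi_t=Q(s_t,i_t)+c_{i_t}\le\mathbb E_t\big[R(s_t,a_t)+\gamma\Phi_{t+1}\big]+(1-\gamma)\bar c+8\Delta\delta.$$
Multiply by $\gamma^t$, take expectations and sum. Since $\Phi_t$ is bounded,
$$\mathbb E\sum_{t\ge0}\gamma^tR(s_t,a_t)\ge\mathbb E\Phi_0-\bar c-\frac{8\Delta\delta}{1-\gamma}.$$
Inequality (6) at $t=0$ completes the proof. ∎

**Proof of Theorem 2.** Use the constant actions as options, and define
$$(\mathscr L_\kappa Q)(s,a)=R(s,a)+\gamma\,\mathbb E_{s'\sim p(\cdot|s,a)}\max\Big\{Q(s',a),\ \sup_{a'}Q(s',a')-\kappa\Big\}.$$
This operator is monotone and is a $\gamma$-contraction in the supremum norm. Let $Q^\kappa=\lim_J\mathscr L_\kappa^J0$ and $V^\kappa=\sup_aQ^\kappa(\cdot,a)$. By compatibility, every iterate is 1-Lipschitz in $s$. The fixed point $Q^\kappa$ is therefore a $\kappa$-certificate.

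For every $a'$, the maximum in $\mathscr L_\kappa$ is at least $Q(s',a')-\kappa\mathbf 1\{a'\ne a\}$. Iterating this inequality along a trajectory of $\beta$ gives
$$V^\kappa(s)\ge V_\beta(s)-\kappa\,\mathrm{Sw}_\beta(s).\tag{7}$$
Theorem 1 now gives (3).

In the deterministic case, let $f$ be the transition map. Compatibility, applied to $\varphi=\pm\rho(\cdot,f(o,a))$, gives $\gamma\rho(f(s,a),f(o,a))\le\rho(s,o)\le\epsilon$. So Assumption 1 holds with $\Delta=\epsilon/\gamma$ and $\delta=0$. ∎

## B Proofs for the Balancing Attack

We use the Borsuk–Ulam theorem in the following form: a continuous odd map from the boundary of a centered box in $\mathbb R^{k+1}$ to $\mathbb R^k$ has a zero.

**Proof of Theorem 5.** We first treat $k$-state policies.

*Step 1: a point balanced in every memory state.* Let $\ell=\lceil4/\epsilon\rceil$. For $x\in\mathcal X$, round each coordinate independently and without bias to an adjacent multiple of $1/\ell$. Call the resulting law $\mu_x$. It is supported on points of $\mathcal X$ within $\epsilon/2$ of $x$, and its weights are continuous in $x$. The laws $\mu_x$ and $\mu_{-x}$ induce the same distribution on $\mathcal S$.

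Let $\bar a_m(x)$ be the expected action in memory state $m$ when the observation has law $\mu_x$. This function is continuous and even, and $\|\bar a_m(x)\|_1\le1$. Hence
$$G_m(y,\theta)=\theta+\langle y,\bar a_m(y,\theta)\rangle,\qquad m=1,\dots,k,$$
defines a continuous odd map $G:\mathcal X\to\mathbb R^k$.

Extend $G$ to the two remaining faces of the box $[-1,1]^k\times[-3,3]$ by
$$G_m(ty,\pm3)=\pm3+t\langle y,\bar a_m(y,\pm3)\rangle,\qquad\|y\|_\infty=1,\quad 0\le t\le1.$$
The extension is continuous and odd, and it has no zero on these faces. Therefore $G(x^*)=0$ for some $x^*=(y^*,\theta^*)\in\mathcal X$, and necessarily $|\theta^*|\le1$. Replacing $x^*$ by $-x^*$ if needed, assume $\theta^*\ge0$.

*Step 2: the attack.* Start at $x^*$. When the state is within $\epsilon/2$ of $x^*$, the adversary shows a fresh sample from $\mu_{x^*}$. Elsewhere it shows the true state. These observations are all admissible.

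For the analysis, feed the policy independent samples from $\mu_{x^*}$ forever, and call its actions $a_t$. We couple this process with the real one, so that they agree while the attack is active. Put $\omega=e^{h/4}-1$ and
$$\xi_t=\theta^*+\langle y^*,a_t\rangle,\qquad Y_t=\sum_{j<t}\omega(1+\omega)^{-j-1}\xi_j .$$
Given the past, including $m_t$, the variable $\xi_t$ has mean $G_{m_t}(x^*)=0$ and variance at most 1. Also,
$$\sum_{j\ge1}\omega^2(1+\omega)^{-2j}=\frac{\omega}{2+\omega}=\tanh(h/8)\le h/8.$$
Doob's inequality bounds $\mathbb E\sup_tY_t^2$ by $h/2$, so
$$\mathbb E\sup_tY_t^2\le\epsilon^2/10^4.\tag{8}$$
Thus $\sup_t|Y_t|\le\epsilon/(2e)$, except with probability at most $4e^2/10^4<0.003$.

If $|\theta_t-\theta^*|\le\epsilon/2$, the next step stays in $|\theta|\le2$, since $|v|\le1$. The dynamics are linear there, so
$$\theta_{t+1}-\theta^*=(1+\omega)(\theta_t-\theta^*)+\omega\xi_t.$$
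On the event $\sup_t|Y_t|\le\epsilon/(2e)$, induction gives $\theta_t-\theta^*=e^{th/4}Y_t$ and $|\theta_t-\theta^*|\le\epsilon/2$ whenever $th\le4$. The reward rate is then at most $\theta^*+\epsilon/2+h$ up to time 4. It never exceeds 3, so
$$\tilde V_\pi(x^*)\le\tfrac12\big(\theta^*+\epsilon/2+h\big)+\tfrac32\big(e^{-8}+0.003\big)\le\theta^*/2+0.011 .$$

*Step 3: the competitor.* Let $\beta$ always play an action with $\langle y^*,a\rangle=1$. Then $\theta$ is nondecreasing, and $\dot\theta\ge1/4$ while $\theta\le2$. Hence
$$V_\beta(x^*)\ge\int_0^\infty e^{-2u}\big(\theta^*+\min\{u/4,1\}\big)\,du=\frac{\theta^*}2+\frac{1-e^{-8}}{16}\ge\frac{\theta^*}2+0.062 .$$
The two values differ by more than $1/20$.

*Stacked observations.* In Step 1, replace every $\bar a_m(x)$ by the expected action on $W$ independent samples from $\mu_x$. Only (8) needs a new proof.

The first $W-1$ terms of $Y$ contribute at most $2W\omega\le Wh$, however the stack is initialized. Split the remaining terms by their index modulo $W$. Within each class the windows are disjoint, so the terms are independent and centered. Doob's inequality in each class, followed by the Minkowski and Cauchy–Schwarz inequalities, gives
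$$\big\|\sup_t|Y_t|\big\|_2\le Wh+2\sqrt{Wh/8}\le\sqrt{Wh}.$$
This proves (8). ∎

**Proof of Theorem 4.** We first check that the metric of $M_k$ is compatible. The velocity $v(\cdot,a)$ is 1-Lipschitz for $\|\cdot\|$. Under a common action, distances therefore grow by at most $e^u$ in time $u$. The function in Definition 2 thus has Lipschitz constant at most
$$\int_0^he^{-2u}e^u\,du+e^{-2h}e^h=1.$$

For an integer $j\ge1$, the grid of spacing $1/j$ gives a $(1/j)$-net of $\mathcal S$ of size at most
$$k(2j+1)^{k-1}(6j+1)\le(7j)^k.\tag{9}$$

If $n^{1/k}\ge350$, take $j=\lfloor n^{1/k}/7\rfloor$, $\epsilon=1/j$ and $h=\epsilon^2/10^4$. Then $j\ge50$ and $j\ge n^{1/k}/8$. By Theorem 5, the loss is at least $1/20=\epsilon j/20\ge\epsilon n^{1/k}/160$.

If $n^{1/k}<350$, take $\mathcal S=\mathcal A=\{1,2\}$, with both states absorbing and at distance $\epsilon=1$. Let $\gamma=1/2$, $R(s,a)=\frac12\mathbf 1\{a=s\}$ and $B(s)=\mathcal S$. This metric is compatible. If the adversary always shows state 1, the returns of any policy from the two states sum to 1. From each state some constant action earns 1. At one of them the loss is therefore at least $1/2\ge\epsilon n^{1/k}/700$. ∎

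## C Proofs for Controlled Diffusions

We use the following refinement of a theorem of Krylov [20].

**Fact** [19, Theorem 2.1]. *Fix a finite horizon and a compact action set. Suppose the drift, diffusion coefficient and running reward are continuous and bounded, and are Lipschitz in space and $\frac12$-Hölder in time uniformly in the action. Suppose the terminal reward is Lipschitz. Then, from any starting time and state, restricting progressively measurable controls to be constant on consecutive intervals of length $\tau$ lowers the optimal value by at most $C\tau^{1/4}$. For a given horizon and dimensions, $C$ depends only on these bounds and regularity constants.*

**Proof of Theorem 3(a).** Adding a constant to $r$ shifts all values equally, so assume $r\ge0$. Below, $C$ denotes constants that depend only on the system. Values are bounded uniformly in $h$, so it suffices to treat small $\epsilon$.

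Standard estimates give $K\ge1$ such that $r$ is $K$-Lipschitz and, under any constant action and for $u\le1$,
$$\mathbb E|X_u^x-X_u^{x'}|\le e^{Ku}|x-x'|,\qquad\mathbb E|X_u^x-x|^4\le Ku^2.$$
One application of $\mathscr L_\kappa$ turns a Euclidean Lipschitz constant $L'$ into at most $e^{Kh}(Kh+L')$. By induction, for every $\kappa\ge0$ and on the whole ambient space,
$$\mathrm{Lip}(\mathscr L_\kappa^J0)\le KJh\,e^{KJh}\le e^{2KJh}.\tag{10}$$

*Step 1: holding actions costs little.* We claim that there is $\zeta>0$ such that, whenever $\tau\le1$ is a multiple of $h$,
$$V_h^*-V_\tau^*\le C\tau^\zeta.\tag{11}$$

Let $T_0=\tau\lceil1/\tau\rceil\in[1,2]$. Let $\mathscr P_h\varphi$ be the optimal discounted value over time $T_0$, with terminal reward $\varphi$ and actions held for time $h$. Define $\mathscr P_\tau$ likewise.

Suppose $\varphi$ is $L'$-Lipschitz with $L'\ge1$. Apply the Fact with horizon 2 and starting time $2-T_0$, after absorbing the discount into the rewards and dividing them by $L'$. This gives $\mathscr P_h\varphi\le\mathscr P_\tau\varphi+CL'\tau^{1/4}$.

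By (10) with step $\tau$ and $\kappa=0$, the function $\mathscr P_\tau^j0$ is $e^{4Kj}$-Lipschitz. Since $\mathscr P_h$ is monotone and nonexpansive, induction gives $\mathscr P_h^j0\le\mathscr P_\tau^j0+Ce^{4Kj}\tau^{1/4}$. Hence
$$V_h^*-V_\tau^*\le Ce^{-\lambda j}+Ce^{4Kj}\tau^{1/4}.$$
Taking $j=\lfloor\ln(1/\tau)/(32K)\rfloor$ proves (11).

*Step 2: a Lipschitz certificate.* Put $k=d+1$, $b=1/(32k)$, $L=\epsilon^{-b}$ and $J=\lfloor\ln L/(2Kh)\rfloor$. For any $\kappa\ge0$, let $Q=\mathscr L_\kappa^J0$ and $V=\sup_aQ(\cdot,a)$.

Since $R\ge0$, the iterates increase, so $Q\le\mathscr L_\kappa Q$. By (10), $Q$ is a $\kappa$-certificate for the metric $\rho(s,s')=L|s-s'|$. Contraction gives
$$V\ge V^\kappa-C\gamma^J\ge V^\kappa-C\epsilon^{\lambda b/(2K)}.\tag{12}$$

*Step 3: the case $h\le\sqrt\epsilon$.* Let $\eta=\epsilon^{1/8}$ and $f(o,a)=o$. By Markov's inequality, Assumption 1 holds with
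$$\Delta=2L\eta,\qquad n\le D\eta^{-d},\qquad\delta=Kh^2/\eta^4.$$
Let $\kappa$ be given by (2). Since $1-\gamma\ge h/C$,
$$\kappa\le CL\eta^{1/k}\ln(2/\eta)\le C\epsilon^{2b},\qquad\frac{8\Delta\delta}{1-\gamma}\le\frac{CLh}{\eta^3}\le C\epsilon^{1/8-b}.$$

Take $\tau=h\lceil\epsilon^b/h\rceil\in[\epsilon^b,2\epsilon^b]$, which is at most 1 for small $\epsilon$. A policy that holds each action for time $\tau$ has $\mathrm{Sw}\le\sum_{j\ge1}e^{-\lambda j\tau}\le1/(\lambda\tau)$. The proof of (7) does not use compatibility, so (7) and (11) give
$$V^\kappa\ge V_\tau^*-\frac{\kappa}{\lambda\tau}\ge V_h^*-C\epsilon^{b\zeta}-C\epsilon^b.$$
Theorem 1 and (12) now give the required policy.

*Step 4: the case $h>\sqrt\epsilon$.* No memory is needed here. Take $\kappa=0$ in Step 2, so that $V^\kappa=V_h^*$. Round each observation to a finite $\epsilon$-net, and play an action that maximizes $Q$ there to within $L\epsilon$. Then
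$$V(s_t)-5L\epsilon\le Q(s_t,a_t)\le R(s_t,a_t)+\gamma\,\mathbb E[V(s_{t+1})\,|\,s_t,a_t].$$
Summing with discounts gives $\tilde V_\pi\ge V-5L\epsilon/(1-\gamma)\ge V-C\epsilon^{1/2-b}$, and (12) applies.

In both cases, every error term is a positive power of $\epsilon$ with a constant independent of $h$. Let $\alpha$ be the smallest exponent. ∎

**Proof of Theorem 3(b).** Embed the state space of $M_d$ in a Euclidean space by $x\mapsto xx^\top$. With $x_\pm=x\pm x'$,
$$\|xx^\top-x'x'^\top\|_F^2=\tfrac12\big(|x_-|^2|x_+|^2+\langle x_-,x_+\rangle^2\big).$$
On $\mathcal X$, the quantity $\max\{|x_-|,|x_+|\}$ is bounded above and is at least 1. The embedding is therefore bi-Lipschitz for $\rho$.

The embedded velocity is $v(x,a)(e_{d+1}x^\top+xe_{d+1}^\top)$. This velocity and the reward $|\theta|$ are even and Lipschitz in $x$. They thus define Lipschitz functions on the image, which extend to bounded Lipschitz functions on the ambient space. The image is compact and invariant, and (9) gives its covering bound. So Assumption 2 holds.

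For every $\epsilon>0$ there is $\epsilon'\in(0,1/50]$ such that each Euclidean $\epsilon$-ball contains the $\rho$-ball of radius $\epsilon'$ with the same center. Theorem 5 then applies whenever $h\le\epsilon'^2/10^4$. Since $V_h^*\ge V_\beta$, the claim follows. ∎
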